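# Component-wise signum attitude synchronization has no network-independent safe radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the transients of the component-wise signum protocol for attitude synchronization in axis-angle coordinates, on fixed, connected, undirected graphs. The protocol is known to avoid the singularity at angle $\pi$ when all $n$ initial angles are below $\pi/\sqrt n$. We ask whether some positive bound works for every network, and prove that none does. For any continuous attitude path that starts at the identity and avoids the singularity, there are a graph and arbitrarily small initial rotations such that, in every Filippov solution, one agent follows the path to a prescribed accuracy. An agent can also be driven through the singularity. The graph depends on the path, the accuracy and the initial bound, and it must be very large. For $n\ge3$, initial angles of at most $1/(100\ln n)$ guarantee an approximate maximum principle and finite-time synchronization.

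## I. Introduction

Spacecraft formations and camera networks often require several rigid bodies to agree on one attitude. The axis-angle representation makes Euclidean consensus protocols available for this task [3], provided that no body reaches the rotation angle $\pi$, where the representation is singular.

Signum feedback gives finite-time consensus of integrators [4], [5]. Wei, Zhang, Adaldo, Hu and Johansson [1] applied it to axis-angle vectors $x_i$, choosing the angular velocities
$$\omega_i=\sum_{j\in N_i}\operatorname{sign}(x_j-x_i),\tag{1}$$
where $N_i$ is the set of neighbors of agent $i$ and the sign is taken component-wise. They proved that the singularity is avoided, and that the agents synchronize in finite time, if $\sum_i\|x_i(0)\|^2<\pi^2$. They also simulated a crossing of the singularity when this condition fails. In the subsequent paper [2] the result for (1) remains local, while a protocol based on the direction-preserving sign is shown to leave every ball of radius less than $\pi$ invariant. An intrinsic signum protocol on trees leaves balls of radius less than $\pi/2$ invariant [6].

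The condition in [1] allows each of $n$ agents an angle of $\pi/\sqrt n$. We ask whether any dependence on $n$ is needed. There is reason to expect that it is not. Near the identity the kinematics is a small perturbation of an integrator, and for integrators (1) keeps each coordinate within its initial range on every graph. We prove the following.

- Starting from arbitrarily small rotations, an agent of a suitable fixed graph can follow any prescribed path from the identity that avoids the singularity. It can also cross the singularity (Theorem 13).
- With at most $n\ge3$ agents and initial angles at most $r_0\le1/(100\ln n)$, no coordinate leaves its initial range by more than $50r_0^2$ (Theorem 15).

Thus the safe radius tends to zero, but at most logarithmically fast. To our knowledge the best previous lower bound was $\pi/\sqrt n$, and no upper bound tending to zero was known. The effect resembles string instability [7] and the scale fragility of higher-order consensus [8]. Here, however, the agents are of first order and the graph is undirected.

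Section II collects the tools and Section III describes the model. Sections IV and V prove the two results, and Section VI concludes.

**Notation.** The coordinates of $x\in\mathbb R^3$ are $x^1,x^2,x^3$, and $x^\perp=(x^2,x^3)$. The Euclidean norm is $\|\cdot\|$, and $B_\rho=\{x:\|x\|<\rho\}$. We write $\hat xy=x\times y$. The set-valued sign $\operatorname{Sgn}$ has $\operatorname{Sgn}(0)=[-1,1]$. Signs and medians of vectors are taken component-wise. Unless stated otherwise, a *path* is a continuous map $[0,1]\to\mathbb R^3$, and paths carry the uniform topology.

## II. Preliminaries

The axis-angle vector of a body with angular velocity $\omega$ obeys $\dot x=L_x\omega$ [9]. With $\theta=\|x\|<2\pi$,
$$L_x=I+\tfrac12\hat x+c(\theta)\hat x^2,\qquad c(\theta)=\frac{1-\frac\theta2\cot\frac\theta2}{\theta^2}=\frac1{12}+\frac{\theta^2}{720}+\cdots,$$
$$M_x:=L_x^{-1}=I-\frac{1-\cos\theta}{\theta^2}\hat x+\frac{\theta-\sin\theta}{\theta^3}\hat x^2 .$$
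We denote the entries of these matrices by $L_{kl}$ and $M_{kl}$.

**Property 1.**

1. $x^\top L_x=x^\top$, and the symmetric part of $L_x$ is uniformly positive definite on $B_\rho$ for each $\rho<\pi$.
2. $0<c(\theta)\le\pi^{-2}$ for $\theta\le\pi$.
3. $\|(L_x-L_y)\sigma\|\le\|x-y\|$ if $x,y\in B_{1/10}$ and $\|\sigma\|_\infty\le1$.
4. The Lie bracket of the fields $L_x\sigma$ and $L_x\sigma'$ is $L_x(\sigma\times\sigma')$.

Indeed, the symmetric part has eigenvalues $1$ and $\frac\theta2\cot\frac\theta2$. The series of $c$ has positive coefficients, and $c(\pi)=\pi^{-2}$. On $B_{1/10}$ the derivative of $L$ has norm at most $\frac12+2c\theta+c'\theta^2<1/\sqrt3$. The fields in item 4 are the left-invariant fields of $SO(3)$.

Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. We use this for maxima and minima of finitely many functions. It also shows that, for absolutely continuous $y$ and almost every $t$,
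$$\tfrac{d}{dt}\|y\|_1=\sigma^\top\dot y\qquad\text{for all }\sigma\in\operatorname{Sgn}(y).\tag{2}$$

**Theorem 2** (Chow–Rashevskii, see [10])**.** *Let the smooth fields $X$, $Y$, $[X,Y]$ span $\mathbb R^3$ at every point of a connected open set. Then any two points of this set are joined, within the set, by finitely many integral arcs of $\pm X$ and $\pm Y$.*

## III. Basic model

Consider a finite connected undirected graph and the system
$$m_i\dot x_i=L_{x_i}\omega_i,\qquad \omega_i=\sum_{j\in N_i}w_{ij}\sigma_{ij},\qquad \sigma_{ij}=-\sigma_{ji}\in\operatorname{Sgn}(x_j-x_i).\tag{3}$$
The admissible values of $-\omega$ form the subdifferential of
$$E=\sum_{\text{edges}}w_{ij}\|x_i-x_j\|_1 .$$
Hence, for $m_i=w_{ij}=1$, the solutions of (3) are exactly the Filippov solutions of the closed loop under (1) [11].

The *safe radius* $r_n$ is the supremum of the numbers $r_0$ such that, on every connected graph with at most $n$ nodes, all Filippov solutions with $\max_i\|x_i(0)\|\le r_0$ keep every agent in $B_\pi$.

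Our theorems concern unit masses and weights, but the proofs use general ones. A *network* has weights $w_{ij}>0$ and two kinds of nodes. *Inputs* follow prescribed continuous trajectories. *Free nodes* have masses $m_i>0$ and given initial states, and obey (3). We call $\omega_i$ the *force* on node $i$. One free node is the *output*, and a network without inputs is *closed*. We modify $L$ outside $B_4$ to make it bounded and Lipschitz, which affects none of the conclusions.

The right-hand side of (3) is then bounded and upper semicontinuous, with compact convex values. This has the following standard consequence [12, Ch. 2].

**Property 3.** *On a compact time interval, solutions exist, and the trajectories of the free nodes are uniformly Lipschitz and form a compact set. An open condition satisfied by all solutions remains so after small changes of the masses, weights, initial states and inputs, and after uniformly small disturbances are added to the forces.*

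The next lemma extends the finite-time argument of [1], [4] to moving inputs.

**Lemma 4.** *Let $P$ be a set of free nodes that have masses at most $m$ and stay in $B_\rho$, $\rho<\pi$. Let all other nodes have speed at most $\Lambda$. Let $D$ be $E$ minus its minimum over the positions of the nodes in $P$. Then*
$$\dot D\le C_1\Lambda-C_2/m\qquad\text{a.e. on }\{D>0\},$$
*where $C_1,C_2>0$ depend only on the weighted graph and $\rho$.*

*Proof.* By (2), $\dot E\le-\sum_{i\in P}\omega_i^\top L_{x_i}\omega_i/m_i+O(\Lambda)$. The minimum of $E$ changes at rate $O(\Lambda)$. The vector $(-\omega_i)_{i\in P}$ lies in the subdifferential of $E$ with respect to the nodes in $P$. This subdifferential is one of finitely many compact sets, and it excludes $0$ when $D>0$. So the vector is bounded away from $0$, and Property 1.1 applies. ∎

In particular, sufficiently light nodes that start at a minimizer of $E$ follow a minimizer exactly.

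## IV. Transient analysis: networks of arbitrary size

Fix $r\in(0,1/10]$ and let $Q=[-r,r]^3$. Except in Lemma 11, all free nodes start in $Q$. We use four definitions.

- A closed network is *safe* if all its solutions keep every node in $B_\pi$ on $[0,1]$.
- A set of paths is *attainable* if it contains the outputs of all solutions of some safe closed network.
- A path is *realizable* if each of its neighborhoods is attainable.
- An open set $U\subset B_\pi$ containing $0$ is *programmable* if every path in $U$ starting at $0$ is realizable.

Constant paths in $Q$ are realizable, by a single node. Realizability is preserved by uniform limits. It is also preserved by the 24 rotations of the cube, since they commute with (3).

We shall prove that $B_\pi$ is programmable. We start with a small cube, and then alternately fill its corners and raise its faces.

### A. Composition of networks

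**Lemma 5.** *Let each input of a network either be a realizable path or range over the outputs of a safe closed network. Suppose that all resulting solutions stay in $B_\pi$ and have output in an open set $\mathcal O$. Then $\mathcal O$ is attainable.*

*Proof.* By Property 3 we may assume that all inputs are of the second kind. Take disjoint copies of the closed networks and identify their outputs with the inputs. Multiply all masses and weights of the driven network by a small $\eta$. Its equations do not change, and it disturbs the closed networks by forces of size $O(\eta)$. Property 3 gives the claim. ∎

A *tube* is a set $\mathcal T=\{f:\|f(t)-\gamma_0(t)\|_\infty<b(t)\text{ for all }t\}$, where $\gamma_0$ and $b>0$ are continuous and the corresponding closed cubes lie in $B_\pi$. Tubes are closed under medians. The second part of the next lemma adapts the majority argument of Baker and Pixley [13].

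**Lemma 6.** *Let $\mathcal T$ be a tube.*

1. *If three safe closed networks have all their outputs in $\mathcal T$, then every open set containing all medians of these outputs is attainable.*
2. *Let $Z\subset[0,1]\times\{1,2,3\}$ be compact. Assign to each $(t,k)\in Z$ an open interval whose endpoints, possibly infinite, vary continuously. Call $f$ good at $(t,k)$ if $f^k(t)$ lies in this interval. Suppose that, for any two points of $Z$, the set of paths in $\mathcal T$ that are good at both is attainable. Then so is the set of paths in $\mathcal T$ that are good on all of $Z$.*

*Proof.* Join a light node to the three outputs by unit edges, and start it at the median of their initial states. The median is the unique minimizer of $E$, so Lemmas 4 and 5 give part 1.

For part 2, note that the outputs of a network form a compact set. If they are all good at two points, they are therefore all good on neighborhoods of these points. A Lebesgue number for the resulting cover of $Z\times Z$ gives a finite cover of $Z$ by compact sets $Z_a$ with the following property. The open set $\mathcal O_A$ of paths in $\mathcal T$ that are good on $\bigcup_{a\in A}Z_a$ is attainable whenever $|A|\le2$.

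Now use induction on $|A|\ge3$. Delete three different indices from $A$ in turn, and take the three corresponding networks. At each point of $\bigcup_{a\in A}Z_a$ at least two of their outputs are good, so the median is good. By part 1, $\mathcal O_A$ is attainable. ∎

### B. A small cube

Let $\mathcal S$ be the set of first coordinates of realizable paths in $Q$. By symmetry, $\mathcal S=-\mathcal S$, and the other coordinates give the same set.

The median with the constants $(r,-r,-r)$ and $(-r,-r,-r)$ turns a path $f$ in $Q$ into $(f^1,-r,-r)$. The median of two paths in $Q$ with $(r,r,r)$ is their maximum. Lemma 6 therefore gives:

- **(S1)** Every path with all three coordinates in $\mathcal S$ is realizable. The set $\mathcal S$ contains the constants in $[-r,r]$ and is closed under maxima and minima.
- **(S2)** A continuous function that agrees at any two times with some member of $\mathcal S$ belongs to $\mathcal S$.

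**Lemma 7.** *Let $h,p\in\mathcal S$ with $p$ Lipschitz, let $q\in\{0,r\}$, and let $w>0$. Suppose that $u:[0,1]\to(-r,r)$ solves*
$$M_{11}\dot u+M_{12}\dot p\in w\big(1+\operatorname{Sgn}(h-u)\big),\tag{4}$$
*with $M$ evaluated at $(u,p,q)$. Then $u\in\mathcal S$.*

*Proof.* Solutions of (4) are determined by their initial value. To see this, put $\Phi(u,p)=\int_0^uM_{11}(v,p,q)\,dv$, which is increasing and bi-Lipschitz in $u$. Then
$$\tfrac d{dt}\Phi\in w\big(1+\operatorname{Sgn}(h-u)\big)+(\partial_p\Phi-M_{12})\dot p .$$
The first term is nonincreasing in $u$ and the second is Lipschitz in $u$, so Gronwall's inequality gives uniqueness.

Start a node $y$ of unit mass at $(u(0),p(0),q)$. Join it to the inputs $(h,p,q)$, $(r,p,q)$ and $(-r,p,q)$ with weights $w$, $W+w$ and $W$. While $|y^1|<r$, we have $\omega^1\in w(1+\operatorname{Sgn}(h-y^1))$ and $\omega^\perp\in2(W+w)\operatorname{Sgn}((p,q)-y^\perp)$.

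By (2) and Property 1.1, the error $e=\|y^\perp-(p,q)\|_1$ satisfies $\dot e\le C-C'W$ a.e. on $\{0<e<1\}$, with $C,C'>0$ independent of $W$. For large $W$ it stays zero. The first row of $M_y\dot y=\omega$ is then (4), so $y=(u,p,q)$ is the only solution. Apply (S1) and Lemma 5. ∎

For integrators, the Bénilan–Crandall estimate [14] bounds all speeds at time $t$ by $O(r/t)$, whatever the graph. The small entry $M_{12}$ removes this restriction.

**Lemma 8.** *The cube $(-r/2,r/2)^3$ is programmable.*

*Proof.* For $0<s\le t<1$ and $-r/2<a\le b<r/2$, write $(s,a)\to(t,b)$ if $\mathcal S$ contains a nondecreasing Lipschitz function $f$ with $f(s)\le a$ and $f(t)\ge b$. By (S1) we may clip $f$ so that it equals $a$ on $[0,s]$ and $b$ on $[t,1]$.

Let $(A_v)$ be the statement that $(s,a)\to(s+\delta,a+v\delta)$ for all small $\delta>0$, uniformly for $(s,a)$ in compact subsets of $(0,1)\times(-r/2,r/2)$. A *ramp* is a continuous function that is constant, then linear, then constant. By (S2), $(A_v)$ implies that $\mathcal S$ contains all short ramps of slope $\pm v$, with the same uniformity.

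For $h=r$ and $p=q=0$, (4) reads $\dot u=2w$. Hence $(A_{r/2})$ holds. From now on $q=r$. The formula for $M$ shows that $\mu:=M_{12}/M_{11}$ lies in $(r/3,r)$ when $|u|\le r$ and $|p|$ is small.

*Step 1: $(A_v)$ implies $(A_{(1+r/6)v})$.* Given $(s,a)$, put
$$\mu_0=\mu(a,0,r),\qquad 2w=vM_{11}(a,0,r),\qquad a_0=a-2v\delta(1-\mu_0)-\tfrac14v\delta\mu_0 .$$
Let $h$ be the ramp that rises from $a_0$ with slope $v$ on $[s-2\delta,s+\delta]$. Let $p$ start at $0$, have slope $v$ on $[s-2\delta,s]$ and slope $-v$ on $[s,s+\delta]$, and be constant otherwise. It is the minimum of two ramps, so $h,p\in\mathcal S$.

Let $u=a_0$ until time $s-2\delta$. Then let the right-hand side of (4) be $2w$ until $u$ meets $h$ again, and $0$ afterwards. We get
$$\dot u=v(1-\mu_0)+O(\delta)\ \text{ on }[s-2\delta,s],\qquad \dot u=v(1+\mu_0)+O(\delta)\ \text{ on }[s,s+\delta].$$
For small $\delta$ this gives $u<h$ on $(s-2\delta,s+\delta]$, so $u$ is a nondecreasing solution of (4). It also gives $u(s)\le a$ and $u(s+\delta)\ge a+(1+r/6)v\delta$. By Lemma 7 and induction, $(A_v)$ holds for every $v$.

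*Step 2: $(s,a)\to(t,b)$ whenever $s<t$ and $a<b$.* Put $v=3(b-a)/(r(t-s))$. For large $N$ let $t_j=s+j(t-s)/N$ and $b_j=a+j(b-a)/N$. The constant $a$ shows that $(s,a)\to(t_0,b_0)$.

Suppose that a clipped function $h$ shows $(s,a)\to(t_j,b_j)$. Let $w$ exceed its Lipschitz constant, and let $p$ be the ramp that falls from $0$ with slope $-v$ on $[t_j,t_{j+1}]$. Then (4) has a solution that equals $h$ until $t_j$, obeys $\dot u=\mu v$ on $[t_j,t_{j+1}]$, and is constant afterwards. It gains between $(b-a)/N$ and $3(b-a)/N$ on that interval. Lemma 7 gives $(s,a)\to(t_{j+1},b_{j+1})$, which completes the induction.

By Step 2, symmetry and (S2), $\mathcal S$ contains every continuous function with values in $(-r/2,r/2)$. Now apply (S1). ∎

### C. Filling the corners

For $\sigma\in\{\pm1\}^3$, let $O(z,\sigma)=\{a:\operatorname{sign}(a-z)=\sigma\}$ be the open orthant with corner $z$. A family $\mathcal A$ of orthants is *schedulable* if the set $\{f:f(I_j)\subset O_j\text{ for all }j\}$ is attainable for any finitely many disjoint closed intervals $I_j\subset(0,1)$ and any $O_j\in\mathcal A$.

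A sign vector $\sigma$ is *available* at $y$ if $\mathcal A$ contains some $O(z,\sigma)$ with $z\in O(y,\sigma)$. An input in that orthant pulls every point near $y$ in the direction $\sigma$.

For an open set $U$, let $\mathcal A(U)$ consist of the orthants that meet $U$. It makes $\sigma$ available at $y$ whenever the closure of $O(y,\sigma)$ meets $U$. If $U$ is convex and programmable, then $\mathcal A(U)$ is schedulable.

**Lemma 9.** *Let $\mathcal A$ be schedulable, and let $V\subset B_\pi$ be open with $0\in V$. If two different pairs $\pm\sigma$, $\pm\sigma'$ are available at each point of $V$, then $V$ is programmable.*

*Proof.* Let $\gamma$ be a path in $V$ from $0$. Partition $[0,1]$ so that each piece of $\gamma$ lies in a small open ball in $V$, on which four fixed orthants supply two such pairs. By Property 1.4 and Theorem 2, the endpoints of each piece are joined in its ball by arcs of $\pm L_y\sigma$ and $\pm L_y\sigma'$.

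Choose a large $w$, and add short back-and-forth arcs so that each piece takes the required time. This gives a path $y_*$ close to $\gamma$ with $\dot y_*=wL_{y_*}\sigma(t)$ and $\sigma(t)$ piecewise constant.

Join a node of unit mass, started at $0$, to one input with weight $w$. Schedule the input to lie in the orthant that supplies $\sigma(t)$, except on gaps of total length $\eta$. While the node is near $y_*$, its force is $w\sigma(t)$ outside the gaps. By Gronwall's inequality, every solution stays within $O(\eta)$ of $y_*$. Apply Lemma 5. ∎

Write $U(R,\rho)=\{x:\|x\|_\infty<R,\ \|x\|<\rho\}$.

**Lemma 10.** *If $R<\rho\le\pi$ and $U(R,\rho)$ is programmable, then so is $U(R,\pi)$.*

*Proof.* Let $\rho'=\min\{\pi,\sqrt{2\rho^2-R^2}\}$ and $y\in U(R,\rho')$. The family $\mathcal A(U(R,\rho))$ is invariant under signed permutations, so we may assume $y^1\ge y^2\ge y^3\ge0$. Then
$$(y^1)^2+(y^3)^2\le\tfrac12\big(\|y\|^2+(y^1)^2\big)<\rho^2 .$$
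So $U(R,\rho)$ contains $(y^1,0,0)$, $(0,y^2,y^3)$, $(0,y^2,0)$ and $(y^1,0,y^3)$. These points make $\pm(1,-1,-1)$ and $\pm(-1,1,-1)$ available at $y$. By Lemma 9, $U(R,\rho')$ is programmable. Each repetition doubles $\rho^2-R^2$ until $\rho=\pi$. ∎

### D. Raising the faces

Call $x^1$ the *height*. An input pulls down every node above it, so a different mechanism is needed to gain height. We use a star whose leaves are dragged to alternating sides and left there. Their horizontal pulls on the hub cancel. The small upward velocities that $L$ produces from these pulls add up, and eventually they overcome the input.

**Lemma 11.** *Let $0<R<\pi$ and $d=(0,1,6)$. For every sufficiently small $\beta>0$ there are a network with one input, a number $\delta>0$, times $0<t_*<T_*$, and a Lipschitz input*
$$a(t)=Re_1+\tau(t)d,\qquad|\tau|\le2\beta,\qquad\tau(0)=\tau(T_*)=0,$$
*with the following property. In every solution that starts with all nodes at $Re_1$, the nodes stay in the cube $\|x-Re_1\|_\infty<13\beta$ and are back at $Re_1$ at time $T_*$. At time $t_*$ the output lies in*
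$$O_*=O\big((R+\delta,\beta/2,\beta/2),(1,1,1)\big).$$

*Proof.* Put $\ell(x)=(L_{12},L_{13})/L_{11}$, so that
$$m_i\dot x_i^1/L_{11}(x_i)=\omega_i^1+\ell(x_i)\cdot\omega_i^\perp .\tag{5}$$
Since $\ell(Re_1)=0$, we may take $\beta$ so small that the closed cube lies in $B_\pi$ and $\|\ell\|_1\le1/10$ on it.

At $x=Re_1+\tau d$ we have $-(L_{12}+L_{13})=\tau(\frac52-7cR)$, and $7cR<7/\pi<\frac52$. Hence there is $\kappa\in(0,1)$ such that
$$-\operatorname{sign}(\tau)\,\ell(x)\cdot(1,1)\ge\kappa\tag{6}$$
for all $x$ within a fixed distance of $Re_1+\tau d$, where $\beta\le|\tau|\le2\beta$. Fix an integer $K$ with $(K-1)\kappa>4$.

*Construction.* The output is a hub $0$. It is joined to the input with weight $3$ and to leaves $1,\dots,K$ with weight $1$. For a small $\nu>0$, give leaf $i$ the mass $\nu^{2i-1}$ and the hub the mass $\nu^{2K+1}$. The implied constants below do not depend on $\nu$. Put
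$$\tau_0=0,\qquad \tau_j=(-1)^{K+1-j}\beta\Big(2-\frac j{K+1}\Big),\quad 1\le j\le K+1 .$$
In the forward stages $j=0,\dots,K$, the function $\tau$ moves linearly from $\tau_j$ to $\tau_{j+1}$ in time $\nu^{2j}$. They end at time $t_*$, with $\tau=\beta$. The same stages are then run backward, in the order $K,\dots,0$.

In either stage $j$, call leaves $1,\dots,j$ *heavy* and the other free nodes *light*. Leaf $i$ is heavy during one interval of length $O(\nu^{2i})$, in which it moves by $O(\nu)$. Apply Lemma 4 to the light nodes, with $\Lambda=O(\nu^{-2j})$ and $m=\nu^{2j+1}$. For small $\nu$ it gives $\dot D\le-1$ a.e. on $\{D>0\}$, as long as the nodes remain in the cube.

*Tracking.* We show by induction over the stages that the light nodes stay within $O(\nu)$ of $a$. By the earlier stages, each heavy leaf satisfies $x_i=Re_1+\tau_id+O(\nu)$. For $1\le i<j$ we have $|\tau|\le|\tau_j|<|\tau_i|$. So these leaves lie strictly on alternating sides of $a$ in coordinates $2$ and $3$. In each of these coordinates, the total pull of the heavy leaves at $a$ therefore lies in $[-2,2]$.

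Let $E_a$ be the value of $E$ with all light nodes placed at $a$. Convexity gives
$$E-E_a\ge\|x_0-a\|_1+\sum_{i>j}\|x_i-x_0\|_1-O(\nu),$$
where the error comes from the first coordinate only. Two facts follow. First, $D=O(\nu)$ if and only if the light nodes are within $O(\nu)$ of $a$. Second, since $E$ is a sum over coordinates, $D=0$ implies that the light nodes coincide and $x_0^\perp=a^\perp$.

Initially $D=0$. It stays zero throughout the forward stages, because the set of light nodes only shrinks. When backward stage $j-1$ begins, $a=Re_1+\tau_jd$, so the newly light leaf $j$ is within $O(\nu)$ of $a$. Thus $D=O(\nu)$ in all backward stages.

This completes the induction and shows that no node leaves the cube. The last stage has length $1$ and no heavy leaves. It therefore ends with $D=0$, that is, with all nodes at $Re_1$.

*Height.* During forward stage $j$, let $H$ be the least height of a free node, and let $S$ be the set of free nodes at that height. Almost everywhere they all have vertical velocity $\dot H$. So $\dot H$ has the sign of the sum $\Sigma$ of the right-hand sides of (5) over $S$.

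If $0\notin S$, each leaf in $S$ contributes at least $9/10$, and $\dot H>0$. If $0\in S$, then $S$ contains all light nodes, and the vertical forces within $S$ cancel. The remaining terms are as follows.

- The input contributes $3\sigma$ with $\sigma\in\operatorname{Sgn}(R-H)$.
- The light nodes share one value of $\ell$. Each component of their total horizontal force is at most $3+2$ in absolute value, so they contribute at least $-1/2$.
- A leaf $i<j$ contributes at least $\kappa$ by (6) if $i\in S$. Otherwise it pulls the hub upward with force $1$.
- Leaf $j$, if $j\ge1$, contributes at least $-1/10$.

Therefore
$$\Sigma\ge3\sigma+\kappa\max\{j-1,0\}-\tfrac35 .$$
This is positive when $H<R$, so $H\ge R$ in all forward stages. It is positive throughout stage $K$, so $x_0^1(t_*)\ge H(t_*)>R$. By compactness there is $\delta>0$ such that $x_0^1(t_*)>R+\delta$ for all solutions. Finally, $x_0^\perp(t_*)=(\beta,6\beta)$. ∎

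The gain in Lemma 11 is brief. But the maneuver can be repeated, and Lemma 6 only asks for success at two instants.

**Lemma 12.** *If $R<\pi$ and $U(R,\pi)$ is programmable, then so is $U(R',\pi)$ for some $R'>R$.*

*Proof.* Apply Lemma 11 with $13\beta<R$. Let $\mathcal A$ consist of $\mathcal A(U(R,\pi))$ and the 24 rotated copies of $O_*$. We first show that $\mathcal A$ is schedulable.

Paths from $0$ in the convex set $\{\|x\|_\infty\le R\}\cap B_\pi$ are realizable, as uniform limits. Given a schedule $(I_j,O_j)$, choose such a path $\gamma_0$ that is Lipschitz and constant near each $I_j$. If $O_j$ is a copy of $O_*$, let this constant be the corresponding point $\pm Re_k$, and call $I_j$ *special*. Otherwise let it be a point of $O_j$. Choose a tube about $\gamma_0$ with $b=13\beta$ near the special intervals.

Take any two times in $\bigcup I_j$. At each of them that lies in a special interval, insert into $\gamma_0$ the appropriately rotated input of Lemma 11. Compress it in time by a factor $\eta$, and place $t_*$ at the given time. Feed the resulting realizable path to the star, started at $0$ and with its masses multiplied by $\eta$.

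For small $\eta$, Lemma 4 shows that all nodes follow $\gamma_0$ exactly outside the insertions. Lemma 11 applies during them. So every output lies in the tube, and lies in the scheduled orthants at the two given times. By Lemmas 5 and 6, $\mathcal A$ is schedulable.

Put $\rho=\sqrt{R^2+\beta^2/4}<\pi$ and choose $R<R'<\min\{R+\delta,\rho\}$. Let $y\in U(R',\rho)$. If $\|y\|_\infty<R$, all sign vectors are available at $y$. Otherwise, after a rotation, $R\le y^1<R+\delta$ and $|y^2|,|y^3|<\beta/2$. Then $O_*$ and its half-turn about $e_1$ supply $(1,1,1)$ and $(1,-1,-1)$. Their negatives are available because $(0,y^2,y^3)\in U(R,\pi)$. Lemmas 9 and 10 finish the proof. ∎

### E. Main result

We now return to unit masses and weights.

**Theorem 13.** *Let $\varepsilon>0$.*

1. *For every continuous $\gamma:[0,T]\to B_\pi$ with $\gamma(0)=0$, there are a connected undirected graph and an initial condition with $\max_i\|x_i(0)\|<\varepsilon$ such that every Filippov solution under (1) satisfies*
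$$\max_i\|x_i(t)\|<\pi,\qquad\|x_1(t)-\gamma(t)\|<\varepsilon\qquad(0\le t\le T).$$
2. *There are a connected undirected graph and an initial condition with $\max_i\|x_i(0)\|<\varepsilon$ such that every Filippov solution under (1) reaches $\max_i\|x_i\|>\pi$.*

*In both cases the conclusion holds on an open set of initial conditions. In particular, $r_n\to0$ as $n\to\infty$.*

*Proof.* Take $r<\varepsilon/\sqrt3$. By Lemma 8, $U(r/2,\pi)$ is programmable. Let $R^*$ be the supremum of the $R\le\pi$ for which $U(R,\pi)$ is programmable. Paths have compact images, so $U(R^*,\pi)$ is programmable. Lemma 12 forces $R^*=\pi$, so $B_\pi$ is programmable.

After multiplying the masses by $T$, we obtain a closed network with the property in part 1. By Property 3 its masses and weights may be taken rational, and after a common scaling they are integers. Its solutions keep all nodes in a compact subset of some $B_\rho$ with $\rho<\pi$.

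For a large $N$, replace node $i$ by a clique of $Nm_i$ agents, all with the initial state of node $i$. For each edge $ij$, select $N$ agents in each of the two cliques and join them by a $w_{ij}$-regular bipartite graph.

We claim that the cliques remain synchronized. For one clique, let $J$ be the sum of $\|x_a-x_b\|_1$ over its edges, and let $\xi$ be the stacked vector of its internal forces. Each agent has a bounded number of outside neighbors. While the agents are in $B_\rho$, (2) therefore gives
$$\dot J\le-C'\|\xi\|^2+C\sqrt N\,\|\xi\|,$$
with $C,C'>0$ independent of $N$.

If $J>0$, then in some coordinate the set of highest agents or the set of lowest agents has size $k\le Nm_i/2$. The internal forces on this set sum to $\pm k(Nm_i-k)$ in that coordinate, so $\|\xi\|\ge N/2$. For large $N$ this makes $\dot J<0$, so $J$ stays zero.

Summing the equations over each clique and dividing by $N$ shows that the common states solve (3) for the weighted network. They therefore never leave $B_\rho$. Part 1 follows, with agent $1$ in the output clique.

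For part 2, consider a single agent $\dot y\in L_y\operatorname{Sgn}(\gamma-y)$ with $y(0)=0$. Put $y_*=(\pi/\sqrt3)(1,1,1)$ and $a_*=(2,2,0)\in B_\pi$. If $\gamma=a_*$ and $y$ is near $y_*$, the force is $(1,1,-1)$, and
$$\tfrac d{dt}\|y\|^2=2(y^1+y^2-y^3)>3 .$$
So, from some neighborhood $V$ of $y_*$, the agent reaches $\|y\|>\pi$ within unit time.

Let $\gamma$ move along the diagonal into $V\cap B_\pi$, so slowly that $y=\gamma$ by Lemma 4. Then let it move straight to $a_*$, so quickly that $y$ stays in $V$, and rest there for unit time. Every solution reaches $\|y\|>\pi$, and by Property 3 the same holds for all inputs near $\gamma$.

Apply the construction of part 1 to this $\gamma$, and attach the agent $y$ to agent $1$ by one edge. The clique estimate is unaffected, and the summed equations are disturbed by $O(1/N)$. This proves part 2 for large $N$. Property 3 gives the open sets of initial conditions. Since $r_n$ is nonincreasing, it tends to zero. ∎

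**Remark 1.** In part 1 no agent reaches the singularity. These large transients therefore cannot be removed by changing the way the protocol treats the angle $\pi$.

## V. Transient analysis: networks of bounded size

In this section masses and weights are $1$, the graph has at most $n\ge3$ nodes, and
$$0<\rho\le0.03/\ln n<0.028 .$$
We consider a solution on an initial time interval on which all $\|x_i\|\le\rho$.

For a set $S$ of nodes, let $J_S$ be the sum of $\|x_i-x_j\|_1$ over the edges inside $S$. Let $w_S$ be the number of edges leaving $S$. Properties 1.1 and 1.3 give
$$\frac d{dt}\,\frac12\sum_{i\in S}\|x_i\|^2\le-J_S+2\rho w_S,\tag{7}$$
$$\frac d{dt}\sum_{i\in S}x_i^1\le J_S+\rho w_S+\sum_{i\in S,\ j\in N_i\setminus S}\sigma_{ij}^1 .\tag{8}$$
By (8), the highest agents can rise only if their internal disagreement $J_S$ is comparable to $w_S$ or larger. The star in Lemma 11 builds up such disagreement over many time scales. The next lemma shows that $n$ agents do not provide enough of them.

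**Lemma 14.** *If $w_S\ge1$ and $t\ge t_S:=5\rho^2|S|/w_S$, then $J_S(t)\le0.8\,w_S$.*

*Proof.* We combine the variational inequality for gradient flows [15] with a self-improvement step in the manner of Gehring [16].

Fix $s\in[t-t_S,t)$ and put $z=x(s)$. An edge inside $S$ contributes
$$(z_i-z_j)^\top L_{x_i}\sigma_{ij}+z_j^\top(L_{x_i}-L_{x_j})\sigma_{ij}$$
to the derivative of $\sum_{i\in S}z_i^\top x_i$. In absolute value this is at most $(1+\rho)\|z_i-z_j\|_1+\rho\|x_i-x_j\|_1$. An edge leaving $S$ contributes at most $2\rho$ in absolute value. Together with (7), this bounds the derivative of $\frac12\sum_{i\in S}\|x_i-z_i\|^2$ by
$$-(1-\rho)J_S+(1+\rho)J_S(s)+4\rho w_S .$$

Put $G=J_S+2w_S$, and let $A(s)$ be the average of $G$ over $[s,t]$. Integrating the last bound over $[s,t]$ gives $(1-\rho)A(s)\le(1+\rho)G(s)$. Hence
$$A'(s)=\frac{A(s)-G(s)}{t-s}\le\frac{2\rho A(s)}{t-s},$$
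so $(t-s)^{2\rho}A(s)$ is nonincreasing.

By (7), $A(t-t_S)\le(2.1+2\rho)w_S$. With $h=t_S/n^4$ we obtain
$$A(t-h)\le n^{8\rho}(2.1+2\rho)w_S\le e^{0.24}\cdot2.16\,w_S<2.77\,w_S .$$
Finally $|\dot J_S|\le4n^3$, so
$$G(t)\le A(t-h)+2n^3h\le2.77\,w_S+10\rho^2<2.8\,w_S .$$
Subtracting $2w_S$ proves the lemma. ∎

**Theorem 15.** *Let the graph be connected with at most $n\ge3$ nodes, and let $\max_i\|x_i(0)\|\le r_0$ with $0<r_0\le1/(100\ln n)$. Then every Filippov solution under (1) satisfies*
$$\min_jx_j^k(0)-50r_0^2\le x_i^k(t)\le\max_jx_j^k(0)+50r_0^2$$
*and $\|x_i(t)\|<3r_0$ for all $i$, $k$ and $t\ge0$. It reaches a static consensus in finite time. In particular, $r_n\ge1/(100\ln n)$.*

*Proof.* Put $\rho=3r_0$, and consider the solution up to the first time at which some $\|x_i\|$ equals $\rho$. Let $X(t)=\max_ix_i^1(t)$. For almost every $t$, all nodes in the set $S$ of maximizers have vertical velocity $\dot X(t)$. Fix such a $t$.

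If $tw_S\ge5\rho^2|S|$, then Lemma 14 applies. Each edge leaving $S$ has $\sigma_{ij}^1=-1$, so (8) gives
$$|S|\dot X(t)\le(0.8+\rho-1)w_S<0 .$$

Otherwise, keep $S$ fixed and integrate the sum of (7) and (8) over $[0,t]$. This gives
$$X(t)\le X(0)+\tfrac12r_0^2+(1+3\rho)\frac{tw_S}{|S|}\le X(0)+50r_0^2 .$$

Thus $\dot X<0$ a.e. on $\{X>X(0)+50r_0^2\}$, and this set is empty. The other five bounds follow by symmetry. They give $\|x_i\|\le\sqrt3(1+50r_0)r_0<2.6\,r_0$, so the value $\rho$ is never reached.

Lemma 4, applied to all nodes with $\Lambda=0$, shows that $E$ vanishes from some finite time on. The agents then have a common velocity, which is zero because $\sum_i\omega_i=0$. ∎

**Remark 2.** Theorem 15 improves on $\pi/\sqrt n$ only for large $n$. An improvement for every $n\ge2$ comes from the function $\sum_i\|x_i\|^p$ with $p=3+\sqrt3$. For $\sigma\in\operatorname{Sgn}(d)$ and any unit vector $u$,
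$$(\sigma^\top u)(u^\top d)\ge\tfrac12\big(\sigma^\top d-\|\sigma\|\|d\|\big)\ge-\tfrac{\sqrt3-1}2\|d\|_1 .$$
So $F(x)=\|x\|^{p-2}x$ satisfies $\sigma^\top F'(x)d\ge0$. Integrating along segments gives
$$\frac d{dt}\sum_i\|x_i\|^p=-p\sum_{\text{edges}}\sigma_{ij}^\top\big(F(x_j)-F(x_i)\big)\le0 .$$
Hence also $r_n\ge\pi n^{-1/(3+\sqrt3)}$.

## VI. Conclusion

On fixed connected undirected graphs, the safe radius of the component-wise signum protocol satisfies $r_n\ge1/(100\ln n)$ for $n\ge3$, and $r_n\to0$. If the size of the network is unrestricted, small initial rotations place no restriction on the motion of an individual agent in $B_\pi$.

The construction uses compactness and large cliques. It gives no explicit bound on the number of agents, so the exact rate of decay of $r_n$ is not determined. It also remains open whether graphs of bounded degree admit a safe radius that is independent of $n$.
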